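# Budget Feasible Mechanisms for Divisible Agents with Complementary Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study budget feasible procurement from divisible agents whose costs are linear and do not exceed the budget. There are $t$ agent types, each with a concave valuation function, and the auctioneer maximizes the $p$-mean of these valuations for some $p\le 1$. For $p=1$ this is the model of Klumper and Schäfer, whose approximation guarantee is linear in $t$. We ask for which $p$ a dependence on $t$ is unavoidable. For $p=1$ we obtain a guarantee of 2, which also improves the bound of $4+2\sqrt3$ known for one agent per type. For fixed $p<1$ and $t\to\infty$, the optimal guarantee lies between $1/p-o(1)$ and $1/p+2$ if $p>0$, equals $(1+o(1))\ln(t)/e$ if $p=0$, and equals $(C_p+o(1))\,t^{|p|/(1+|p|)}$ with an explicit constant $C_p$ if $p<0$. For $p=-\infty$ it lies between $t$ and $t+1$. All our mechanisms are deterministic and need no small bidder assumption. We establish polynomial running time only for $p=1$, with guarantee $2+\epsilon$.

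## 1 Introduction

In a budget feasible procurement auction, an auctioneer buys services from agents who know their costs privately. The payments must make truthful bidding a dominant strategy, and their total may not exceed a budget $B$. A mechanism is judged by comparing the value it acquires with the value that $B$ would buy if the costs were public.

Klumper and Schäfer [11] study this problem for *divisible* agents, who can be hired to any fraction, assuming only that no single cost exceeds $B$. In their most general model the agents are partitioned into $t$ types. The quantity $V_j$ bought from type $j$ is worth $l_j(V_j)$ for a concave function $l_j$, and these $t$ values are added. Their approximation guarantee grows linearly with $t$, while the known lower bounds are constant.

Adding the values means that any type can make up for the absence of another. This is often not why an auctioneer distinguishes types. A hospital that buys interpreters' time in $t$ languages is poorly served by many hours in one language and none in the rest. It may prefer to maximize the geometric mean, the harmonic mean or the minimum of the $t$ values. These are the $p$-means for $p=0,-1,-\infty$, and $\sigma=1/(1-p)$ is the *elasticity of substitution* between the types. This leads to our question: how does the loss caused by private costs depend on the number of types and on how well they substitute for each other?

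**Our Contributions.** Let $\gamma^*(p,t)$ be the best approximation guarantee of a truthful, individually rational and budget feasible mechanism. Table 1 summarizes our bounds. They show that $\gamma^*$ is bounded in $t$ for $\sigma>1$, logarithmic for $\sigma=1$ and polynomial for $\sigma<1$. In the last two regimes we determine the leading constant, which for $-\infty<p<0$ is
$$C_p=\frac{1}{1-\sigma}\Big(\sigma^\sigma(1-\sigma)^{1-\sigma}\Big)^{1/|p|}.$$
For example, the optimal guarantee for the harmonic mean is $(1+o(1))\sqrt t$.

*Table 1. Bounds on $\gamma^*(p,t)$ when all costs are at most $B$. Asymptotics are for fixed $p$ and $t\to\infty$.*

| Valuation | Origin | Upper bound | Lower bound |
|---|---|---|---|
| $p=1$ | [11] | $O(t)$ | $1.25$ |
| $p=1$, one agent per type | [1] | $4+2\sqrt3\approx7.46$ | $e/(e-1)-o(1)$ [3] |
| $p=1$ | Section 3 | $2$ | $e/(e-1)$ [3] |
| $0<p<1$ | Section 4 | $1/p+2$ | $1/p-o(1)$ |
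| $0<p\le0.3$, one agent per type, linear $l_j$ | Section 4 | $1/p$ | $1/p-o(1)$ |
| $p=0$ | Section 5 | $(1+o(1))\ln(t)/e$ | $\ln(t)/e$ |
| $-\infty<p<0$ | Section 6 | $(C_p+o(1))\,t^{1-\sigma}$ | $(C_p-o(1))\,t^{1-\sigma}$ |
| $p=-\infty$ | Section 3 | $t+1$ | $t$ |

In Section 3 we treat the sum and the minimum with one rule, which buys a fixed fraction of the optimal value as cheaply as possible. For the sum, an exchange argument shows that the fraction $1/2$ is affordable. In Section 4 we use a logarithmic objective for $0<p<1$.

The sharp constants for $p\le0$ require mechanisms that favor cheap types. In Section 5, the money offered to a type is roughly inversely proportional to the rank of its price among all types. In Section 6, each agent faces two thresholds on their bid: the first ends a preferential demand, and the second rejects the agent.

**Related Work.** Singer [14] introduced budget feasible mechanisms. For indivisible agents with additive values, Gravin et al. [9] gave a deterministic 3-approximation and a randomized 2-approximation. Anari et al. [3] proved that $e/(e-1)$ is optimal for small bidders, and that some bound on the costs of divisible agents is necessary. Chan and Chen [6] obtained logarithmic bounds for multi-unit sellers. Their logarithm arises because a single seller's whole supply may be unaffordable, which our model excludes.

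The closest works are [11] and its sequel by Amanatidis et al. [1]. The latter gives polynomial-time mechanisms with guarantee 2 for linear valuations and $4+2\sqrt3$ for separable concave valuations, that is, for $p=1$ with one agent per type. Cutting the greedy solution at a fixed fraction of the optimum is an idea from [11], as are the *threats* that we adapt in Section 6. In [11] this cut is combined with threats and with a special rule for one valuable agent. Section 3 shows that both can be dropped.

Liu et al. [12] maximize the smallest selected proportion among groups of indivisible agents. The $p$-means are standard objectives in fair division, see Barman et al. [5]. We are not aware of earlier bounds for them in the present model.

We use several known ideas. Lemma 1 is the usual VCG payment bound, and the count in Lemma 2 resembles clinching [4]. The objective in Section 4 is a quasi-linear form of the Eisenberg–Gale objective [8]. Cole et al. [7] apply VCG reasoning to logarithms of values, and Anagnostides et al. [2] study related marginal-contribution payments under a budget. Our lower bounds for finite $p$ use random costs, as in [3], together with Myerson's payment formula [13].

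## 2 Preliminaries

We scale money so that $B=1$. Each agent $i\in A=[n]$ has a public value $v_i>0$ and a private cost $c_i\in[0,1]$. Declared costs also lie in $[0,1]$, and we denote them by $\mathbf c$ as well. A mechanism returns an allocation $\mathbf x\in[0,1]^n$ and payments $P_i$. The utility of agent $i$ is $P_i-c_ix_i$, and $i$ *wins* if $x_i>0$.

The agents are publicly partitioned into non-empty types $A_1,\dots,A_t$. The *quantity* of type $j$ is $V_j(\mathbf x)=\sum_{i\in A_j}v_ix_i$. Each $l_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is public, continuous, concave, non-decreasing and not identically zero, with $l_j(0)=0$. For $p\le1$, $p\ne0$, the value of $\mathbf x$ is
$$v(\mathbf x)=\Big(\sum_{j=1}^t l_j(V_j(\mathbf x))^p\Big)^{1/p}.$$
We omit the usual factor $1/t$, which does not affect ratios. For $p=0$ we take the geometric mean and for $p=-\infty$ the minimum. If $p<0$ and some $V_j(\mathbf x)=0$, then $v(\mathbf x)=0$. In all cases $v$ is continuous, concave and non-decreasing. Let
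$$\mathtt{opt}(\mathbf c)=\max\{v(\mathbf x):\mathbf x\in[0,1]^n,\ \mathbf c\cdot\mathbf x\le1\}>0 .$$
We fix an optimal solution $\mathbf x^*$ and write $V_j^*=V_j(\mathbf x^*)$ and $b_j=\sum_{i\in A_j}c_ix_i^*$, so that $\sum_jb_j\le1$.

We require the following properties.

1. *Truthfulness:* declaring the true cost maximizes an agent's utility, whatever the others declare.
2. *Individual rationality:* a truthful agent has non-negative utility.
3. *Budget feasibility:* $\sum_iP_i\le1$ for all $\mathbf c$.
4. *Approximation guarantee $\gamma$:* $\gamma\, v(\mathbf x(\mathbf c))\ge\mathtt{opt}(\mathbf c)$ for all $\mathbf c$.

Then $\gamma^*(p,t)$ is the infimum of the $\gamma$ that are achievable on all instances with $t$ types. An allocation rule is *monotone* if each $x_i$ is non-increasing in $c_i$.

**Theorem 1 (Myerson [13]).** *A monotone allocation rule is truthful and individually rational with the payments*
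$$P_i(\mathbf c)=c_ix_i(\mathbf c)+\int_{c_i}^1x_i(u,\mathbf c_{-i})\,du. \tag{1}$$
*Conversely, every truthful and individually rational mechanism is monotone and pays at least (1).*

As usual, mechanisms are assumed to be measurable. Our lower bounds all use the *basic instance*, which has one agent per type, $v_i=1$ and $l_j(V)=V$. They extend to randomized mechanisms that satisfy properties 1–4 in expectation: by concavity of $v$, such a mechanism can be replaced by its expectation.

The *unit bid* of agent $i$ is $\rho_i=c_i/v_i$. Within a type we write $k\prec i$ if $\rho_k<\rho_i$, breaking ties by index. An allocation is *greedy* if $x_i>0$ implies $x_k=1$ for all $k\prec i$. Let $S_j(b)$ be the largest quantity of type $j$ that costs at most $b$. Scaling an allocation shows that $S_j(\theta b)\ge\theta S_j(b)$ for $\theta\in[0,1]$. If $\mathbf x$ is greedy and $i$ is the first agent of type $j$ with $x_i<1$, then every unit not bought has price at least $\rho_i$. Hence
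$$\rho_i\big(S_j(b)-V_j(\mathbf x)\big)\le b\qquad\text{for all }b\ge0. \tag{2}$$

We bound payments in two ways. The first applies to rules that optimize a fixed objective.

**Lemma 1.** *Let $X\subseteq[0,1]^n$ be compact, and let $\Phi:X\to\mathbb R\cup\{-\infty\}$ be continuous and somewhere finite. If $\mathbf x(\mathbf c)$ maximizes $\Phi(\mathbf x)-\mathbf c\cdot\mathbf x$ over $X$, then this rule is monotone, and for every $\mathbf x'\in X$ the payments (1) satisfy*
$$P_i\le x_i'+\sum_{k\ne i}c_k(x_k'-x_k)+\Phi(\mathbf x)-\Phi(\mathbf x').$$

*Proof.* Let $U(u)$ be the maximum when $i$ declares $u$. It is convex and has subgradient $-x_i(u,\mathbf c_{-i})$ at $u$. This gives monotonicity and $P_i=c_ix_i+U(c_i)-U(1)$. Now bound $U(1)$ from below using $\mathbf x'$. ∎

The second applies to rules given by *demand curves*. These are non-increasing functions $D_j(\,\cdot\,;\mathbf c):[0,\infty)\to[0,\infty]$, and they induce the allocation
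$$v_ix_i=\min\Big\{v_i,\ \Big(D_j(\rho_i;\mathbf c)-\sum_{k\prec i}v_k\Big)^+\Big\},\qquad i\in A_j. \tag{3}$$
This allocation is greedy. Write $Q_j=V_j(\mathbf x)$. If $i$ is the last winner of type $j$, then $Q_j\le D_j(\rho_i;\mathbf c)$. If $i$ is the first agent of type $j$ with $x_i<1$, then $Q_j\ge D_j(\rho_i;\mathbf c)$. The rule is monotone whenever $D_j(\rho_i;\mathbf c)$ is non-increasing in $c_i$ for all $j$ and $i\in A_j$.

**Lemma 2.** *Suppose that (3) is monotone, and fix $\mathbf c$ and $j$. Let $\bar D$ be non-increasing, with $D_j(\rho;(\rho v_i,\mathbf c_{-i}))\le\bar D(\rho)$ for all $i\in A_j$ and $\rho\in[\rho_i,1/v_i]$. Let $\bar\rho$ be the supremum of the unit bids with which some $i\in A_j$ wins against $\mathbf c_{-i}$, or $0$ if there are none. Then*
$$\sum_{i\in A_j}P_i\le\int_0^{\bar\rho}\min\{Q_j,\bar D(\rho)\}\,d\rho .$$

*Proof.* Let $w_i(\rho)$ be the quantity bought from $i$ at unit bid $\max\{\rho,\rho_i\}$, with $w_i(\rho)=0$ for $\rho>1/v_i$. Then (1) reads $P_i=\int_0^{\bar\rho}w_i(\rho)\,d\rho$. By monotonicity $w_i(\rho)\le v_ix_i$, so $\sum_iw_i(\rho)\le Q_j$. It remains to show $\sum_iw_i(\rho)\le\bar D(\rho)$, and we may assume $Q_j>0$.

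Let $\rho_0$ be the unit bid of the last winner. For $\rho\le\rho_0$ we have $Q_j\le\bar D(\rho_0)\le\bar D(\rho)$. For $\rho>\rho_0$, suppose that $w_i(\rho)>0$ for some $i$. When $i$ bids $\rho$, all other original winners precede $i$. By (3), $w_i(\rho)+\sum_{k\in A_j\setminus\{i\}}v_kx_k\le\bar D(\rho)$, as required. ∎

## 3 Perfect Substitutes and Perfect Complements

**The Mechanism.** Let $p\in\{1,-\infty\}$. For a level $\ell\in[0,v(\mathbf 1)]$, let $\mathbf h(\ell,\mathbf c)$ be a cheapest allocation of value at least $\ell$. We can choose it to be greedy, of value exactly $\ell$, and coordinatewise non-decreasing in $\ell$.

To see this, let $l_j^{-1}(\lambda)$ be the least $V$ with $l_j(V)\ge\lambda$. The cost of buying $l_j^{-1}(\lambda)$ greedily is convex and non-decreasing in $\lambda$. For $p=-\infty$ we take $\lambda=\ell$ for each type. For $p=1$ we minimize a sum of such convex functions subject to $\sum_j\lambda_j=\ell$. This is solved for all $\ell$ at once by raising the $\lambda_j$ in order of marginal cost [10].

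> **LEVEL$(\alpha)$**
> 1. Compute $\ell=\alpha\,\mathtt{opt}(\mathbf c)$.
> 2. Return $\mathbf x=\mathbf h(\ell,\mathbf c)$ with the payments (1).

**Lemma 3.** *For $\alpha\in(0,1]$, LEVEL$(\alpha)$ is truthful and individually rational.*

*Proof.* Let $\mathbf c'$ arise from $\mathbf c$ by raising $c_i$. The new level $\ell'$ is at most $\ell$, so $h_i(\ell',\mathbf c')\le h_i(\ell,\mathbf c')\le h_i(\ell,\mathbf c)$. The last step is Lemma 1 with $\Phi=0$ and $X=\{\mathbf x':v(\mathbf x')\ge\ell\}$. ∎

The first inequality in this proof also shows that each payment is at most the payment of the rule $\mathbf h(\ell,\cdot)$ with $\ell$ held fixed. By Lemma 1,
$$P_i\le x_i'+\sum_{k\ne i}c_k(x_k'-x_k)\qquad\text{whenever }v(\mathbf x')\ge\ell. \tag{4}$$
So an agent is paid no more than it costs to replace them. The next lemma replaces the winners by disjoint parts of the supply that was not bought.

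**Lemma 4.** *Let $G\subseteq A$ and $a>0$. For $k\in G$, let $g_k$ be concave and non-decreasing on $[0,1]$ with $g_k(0)=0$, and let $y_k\in[x_k,1]$, where $\sum_Gg_k(x_k)=a$ and $\sum_Gg_k(y_k)=2a$. Suppose that $v(\mathbf x')\ge\ell$ whenever $\mathbf x'$ agrees with $\mathbf x$ outside $G$ and $\sum_Gg_k(x_k')\ge a$.*

*(i) If $g_k(y_k)\le a$ for all $k\in G$, then $\sum_GP_i\le\sum_Gc_k(y_k-x_k)$.*

*(ii) If some agent of $G$, say agent 1, has $g_1(y_1)>a$, then*
$$\sum_{i\in G\setminus\{1\}}P_i\le\frac{a-g_1(x_1)}{g_1(y_1)-g_1(x_1)}\,c_1(y_1-x_1).$$

*Proof.* Put $a_k=g_k(x_k)$ and $e_k=g_k(y_k)-a_k$. Both sum to $a$. Fix $i\in G$ and suppose that numbers $f_{ik}\in[0,e_k]$, $k\in G\setminus\{i\}$, sum to $a_i$. Set $x_i'=0$ and $x_k'=x_k+(f_{ik}/e_k)(y_k-x_k)$, where $0/0=0$. By concavity $g_k(x_k')\ge a_k+f_{ik}$, so (4) gives
$$P_i\le\sum_{k\in G\setminus\{i\}}\frac{f_{ik}}{e_k}\,c_k(y_k-x_k). \tag{5}$$

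In case (i), consider the transportation problem with supplies $a_i$, demands $e_k$ and arcs $(i,k)$ for $i\ne k$. A single source $i$ reaches demand $a-e_i\ge a_i$, and any two sources reach all demand. So Hall's condition holds, and we can choose $f$ with $\sum_if_{ik}=e_k$ for all $k$. In case (ii) we take $f_{i1}=a_i$ for $i\ne1$, which is allowed because $a_i\le a-a_1<e_1$. In both cases, summing (5) proves the claim. ∎

**Lemma 5.** *LEVEL$(\alpha)$ is budget feasible if $p=1$ and $\alpha=\frac12$, and also if $p=-\infty$ and $\alpha=\frac1{t+1}$.*

*Proof.* First let $p=1$. For $k\in A_j$ define
$$g_k(\xi)=l_j\Big(v_k\xi+\sum_{i\prec k}v_i\Big)-l_j\Big(\sum_{i\prec k}v_i\Big).$$
By concavity of the $l_j$, we have $\sum_kg_k(x'_k)\le v(\mathbf x')$ for every $\mathbf x'$, with equality if $\mathbf x'$ is greedy. Apply Lemma 4 with $G=A$, $a=\ell$ and $\mathbf y=\mathbf h(2\ell,\mathbf c)$. In case (i) the total payment is at most $\mathbf c\cdot\mathbf y\le1$. In case (ii) the agents other than 1 receive at most $c_1(y_1-x_1)\le1-x_1$, and $P_1\le x_1$ by (4) with $\mathbf x'=\mathbf x$.

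Now let $p=-\infty$. We show that type $j$ receives at most $\alpha(1+b_j)$, so that the total is at most $\alpha(t+1)=1$. Since $l_j(\alpha V_j^*)\ge\alpha\,l_j(V_j^*)\ge\ell$, we have $0<V_j(\mathbf x)\le\alpha V_j^*$. Rescale the quantities of this type so that $V_j(\mathbf x)=\alpha$, and hence $V_j^*\ge1$. Let $\mathbf y$ and $\mathbf z$ be the greedy allocations on $A_j$ with quantities $2\alpha\le1$ and $1$. Then $\mathbf z$ has some cost $b\le b_j\le1$, and $\mathbf y$ costs at most $2\alpha b$.

Apply Lemma 4 with $G=A_j$, $g_k(\xi)=v_k\xi$ and $a=\alpha$. In case (i) the type receives at most $2\alpha b\le\alpha(1+b)$.

In case (ii) let $r=\alpha-v_1x_1$. The agents other than 1 receive at most $r\rho_1$. Since $v_1y_1>\alpha$, the predecessors of agent 1 have total value less than $\alpha$. They are therefore fully bought in $\mathbf x$, so their total value is at most $r$. Hence $\mathbf z$ contains quantity at least $1-r$ at unit price at least $\rho_1$, and $\rho_1\le b/(1-r)$.

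To bound $P_1$, use $\mathbf x'=(1-\theta)(0,\mathbf x_{-1})+\theta\mathbf z$ on $A_j$, with $\theta=(\alpha-r)/(1-r)$. Its quantity is $\alpha$, so (4) gives $P_1\le\theta(1+b)$. Altogether the type receives at most
$$\frac{(\alpha-r)(1+b)+rb}{1-r}=\frac{\alpha(1+b)-r}{1-r}\le\alpha(1+b),$$
where the last step uses $\alpha(1+b)\le1$. ∎

The approximation guarantee is $1/\alpha$ by construction, so Lemmas 3 and 5 give the following.

**Theorem 2.** *For every $t$, we have $\gamma^*(1,t)\le2$ and $\gamma^*(-\infty,t)\le t+1$.*

Appendix A gives a polynomial-time version for $p=1$.

**Lower Bound.** For the minimum, the dependence on $t$ is necessary.

**Proposition 1.** $\gamma^*(-\infty,t)\ge t$.

*Proof.* In the basic instance, $\mathtt{opt}(u,\mathbf 0_{-i})=1$ for all $u\in[0,1]$. A guarantee of $\gamma$ thus forces $x_i(u,\mathbf 0_{-i})\ge1/\gamma$. By Theorem 1, each of the $t$ agents is paid at least $1/\gamma$ at $\mathbf c=\mathbf 0$. ∎

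## 4 Imperfect Substitutes

**The Mechanism.** Let $0<p<1$ and $a=\min\{p,\frac13\}$.

> **LOG**
> 1. Compute $\mathbf x\in[0,1]^n$ maximizing $a\ln v(\mathbf x)-\mathbf c\cdot\mathbf x$.
> 2. Return $\mathbf x$ with the payments (1).

For $i\in A_j$, let $\beta_i=v_ix_i/V_j(\mathbf x)$, with $0/0=0$. The *share* of $i$ is $s_i=\beta_i\,l_j(V_j(\mathbf x))^p/v(\mathbf x)^p$. The shares sum to 1.

**Lemma 6.** *LOG is truthful, individually rational and budget feasible.*

*Proof.* The rule is monotone by Lemma 1, so it suffices to show $P_i\le s:=s_i$. Let $\mathbf x'$ arise from $\mathbf x$ by multiplying $x_i$ by $\xi=(s/2)^3$. By concavity, the term $l_j^p$ of $i$'s type is multiplied by at least $(1-\beta_i+\beta_i\xi)^p\ge1-\beta_i+\beta_i\xi^p$. Therefore
$$\Big(\frac{v(\mathbf x')}{v(\mathbf x)}\Big)^a\ge(1-s+s\xi^p)^{a/p}\ge1-s+s\xi^{1/3}=1-s+\frac{s^2}2 .$$
The second inequality follows from $\xi^p\ge\xi^{1/3}$ if $p\le\frac13$, and from the power mean inequality otherwise. Lemma 1 now gives $P_i\le s^3/8-\ln(1-s+s^2/2)$. This is at most $s$, because $s+\ln(1-s+s^2/2)-s^3/8$ vanishes at $0$ and has derivative
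$$\frac{s^2/2}{1-s+s^2/2}-\frac{3s^2}8\ge0\qquad\text{on }[0,1].\qquad∎$$

**Lemma 7.** *LOG has approximation guarantee $1+1/a$. If $p\le0.3$, each type has one agent and all $l_j$ are linear, then it has guarantee $1/p$.*

*Proof.* Moving from $\mathbf x$ towards $\mathbf x^*$ does not improve the objective. As $v$ is concave, this implies
$$a\,\frac{\mathtt{opt}-v(\mathbf x)}{v(\mathbf x)}\le\mathbf c\cdot(\mathbf x^*-\mathbf x)\le1,$$
which is the first claim.

In the special case $a=p$, and all $x_i$ are positive because $x_i^p$ has infinite slope at $0$. If $x_i<1$, the first-order condition is $c_ix_i=ps_i$. Let $\omega=\sum_{i:x_i<1}s_i$. By Hölder's inequality,
$$\Big(\frac{\mathtt{opt}}{v(\mathbf x)}\Big)^p=\sum_is_i\Big(\frac{x_i^*}{x_i}\Big)^p\le1-\omega+p^{-p}\sum_{i:x_i<1}s_i^{1-p}(c_ix_i^*)^p\le1-\omega+p^{-p}\omega^{1-p}.$$
The last expression is non-decreasing in $\omega\in[0,1]$, and hence at most $p^{-p}$, if $(1-p)p^{-p}\ge1$. This condition reads $\ln\frac1p\ge\frac1p\ln\frac1{1-p}$. Its left side decreases in $p$ and its right side increases. At $p=0.3$ they are $1.203\ldots$ and $1.188\ldots$, so it holds for all $p\le0.3$. ∎

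The functions $l_j^p$ are concave, so we may also run LEVEL$(\frac12)$ on $\sum_jl_j^p$. This has guarantee $2^{1/p}$, which is at most $1/p+2$ for $p\ge\frac12$. For $p\le\frac12$ we have $1+1/a\le1/p+2$. We obtain the following.

**Theorem 3.** *For $0<p<1$ and every $t$, we have $\gamma^*(p,t)\le1/p+2$, and $\gamma^*(p,t)\le1/p+1$ if $p\le\frac13$. If $p\le0.3$, the guarantee $1/p$ is achievable on instances with one agent per type and linear $l_j$.*

**Lower Bound.** The next bound uses the basic instance. In the last case of Theorem 3, $1/p$ is therefore exactly the best guarantee that holds for all $t$.

**Proposition 2.** *For $0<p<1$, $\liminf_{t\to\infty}\gamma^*(p,t)\ge1/p$.*

*Proof.* Let $\kappa=p/(1-p)=\sigma-1$, and fix $k>\kappa$ and $\eta\in(0,1)$. Draw the costs independently with $\Pr[c_i\le u]=u^k$. By Theorem 1 and Fubini's theorem, $\mathbb E[P_i]\ge(1+1/k)\,\mathbb E[c_ix_i]$.

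Let $Y=\sum_ic_i^{-\kappa}$, and let $Y_\eta$ be the same sum restricted to $c_i\ge\eta$. Hölder's inequality gives $v(\mathbf x)\le(\mathbf c\cdot\mathbf x)\,Y^{1/\kappa}$. If $Y_\eta\ge\eta^{-\sigma}$, then allocating $c_i^{-\sigma}/Y_\eta$ to each agent with $c_i\ge\eta$ is feasible and has value $Y_\eta^{1/\kappa}$. On this event, a guarantee of $\gamma$ implies $\gamma\,\mathbf c\cdot\mathbf x\ge(Y_\eta/Y)^{1/\kappa}$.

By the law of large numbers, the probability of this event tends to 1 and $Y_\eta/Y\to1-\eta^{k-\kappa}$ in probability. Budget feasibility thus yields
$$\gamma\ge(1+1/k)(1-\eta^{k-\kappa})^{1/\kappa}-o(1).$$
Let $\eta\to0$ and then $k\to\kappa$, and note that $1+1/\kappa=1/p$. ∎

## 5 The Geometric Mean

**The Mechanism.** Let $p=0$. Fix $\epsilon\in(0,1)$ and put $\Lambda=(1+\epsilon)\ln t$ and $\tau=1/(\epsilon\Lambda)$. We assume that $t$ is large enough that
$$\epsilon t\ge1,\qquad\tau\le1,\qquad\tau\big(1+\ln(3/\tau)\big)\le\epsilon/(1+\epsilon).$$
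Let $\bar v_j=\max_{i\in A_j}v_i$. The mechanism estimates the unit price of each type by $\pi_j$ and uses $\bar v_j$ to make the prices of different types comparable. The money $m_j$ that it offers to a type falls as more other types become cheaper than it.

> **RANK**
> 1. For each $j$, let $\pi_j=2/(t\,S_j(1/t))$ and $r_j=\pi_j\bar v_j$.
> 2. Let $N_j(r)=|\{k\ne j:r_k<r\}|$ and $m_j(\rho)=1/\big(\Lambda(\epsilon t+N_j(\rho\bar v_j))\big)$.
> 3. Return the allocation (3) for $D_j(\rho)=m_j(\rho)/\rho$, where $D_j(0)=\infty$, with the payments (1).

Note that $m_j(\rho)\le\tau/t\le1/t$.

**Lemma 8.** *RANK is truthful, individually rational and budget feasible.*

*Proof.* The curve $D_j$ is non-increasing and does not depend on the bids of type $j$. So the rule is monotone, and Lemma 2 applies with $\bar D=D_j$.

If $\rho_0$ is the unit bid of the last winner of type $j$, then the declared cost of the quantity $Q_j$ is at most $\rho_0Q_j\le1/t$. Hence $Q_j\le S_j(1/t)=2/(t\pi_j)$.

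Next let $0<\rho<\bar\rho$. By monotonicity, some $i\in A_j$ wins with unit bid $\rho$. The agents preceding $i$ at this bid have total value less than $D_j(\rho)\le1/(t\rho)$. This has two consequences.

- We have $\rho\bar v_j\le1$. Otherwise an agent of value $\bar v_j>1/\rho$ would precede $i$.
- If $\rho\bar v_j\le1/t$, then $\rho\le3\pi_j/2$. Indeed, in an allocation of cost at most $1/t$ under $\mathbf c$, each of the three groups consisting of these predecessors, agent $i$, and the remaining agents contributes quantity at most $1/(t\rho)$. So $2/(t\pi_j)\le3/(t\rho)$.

By Lemma 2 and the substitution $r=\rho\bar v_j$, type $j$ receives at most
$$\int_0^{3\pi_j/2}\min\Big\{\frac2{t\pi_j},\frac\tau{t\rho}\Big\}d\rho\ +\ \int_{1/t}^1\frac{\mathbf 1[r_j<r]}{\Lambda(\epsilon t+N_j(r))}\,\frac{dr}r .$$
The first integral equals $\frac\tau t(1+\ln(3/\tau))$. For the second, suppose that exactly $k\ge1$ types have $r_j<r$. Each of them has $N_j(r)=k-1$, and $k/(\epsilon t+k-1)\le1$. Summing over the types, the total payment is at most $\tau(1+\ln(3/\tau))+\ln(t)/\Lambda\le1$. ∎

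**Lemma 9.** *RANK has approximation guarantee $(1+\tau)\,\Lambda\exp\big(\int_0^1\ln(\epsilon+s)\,ds\big)$.*

*Proof.* Number the types so that $r_1\le\dots\le r_t$. Then $m_j(\pi_j)\ge a_j:=1/(\Lambda(\epsilon t+j-1))$, and $\sum_ja_j\le\tau$. We claim that $V_j^*\le(1+b_j/a_j)Q_j$.

This is clear if type $j$ is bought entirely. Otherwise let $i$ be its first agent with $x_i<1$, so that $\rho_i>0$. If $\rho_i\le\pi_j$, then $\rho_iQ_j\ge m_j(\rho_i)\ge a_j$. If $\rho_i>\pi_j$, then (2) with $b=1/t$ gives $Q_j\ge1/(t\pi_j)$, so $\rho_iQ_j\ge1/t\ge a_j$. In both cases (2) with $b=b_j$ proves the claim.

By concavity of the $l_j$ and the AM–GM inequality,
$$\frac{\mathtt{opt}}{v(\mathbf x)}\le\prod_j\Big(\frac{a_j+b_j}{a_j}\Big)^{1/t}\le\frac{1+\tau}t\prod_ja_j^{-1/t}=(1+\tau)\Lambda\prod_j\Big(\epsilon+\frac{j-1}t\Big)^{1/t}.$$
The logarithm of the last product is a lower Riemann sum of the stated integral. ∎

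We have $\tau\to0$ as $t\to\infty$, and the integral tends to $-1$ as $\epsilon\to0$. This proves the following.

**Theorem 4.** $\gamma^*(0,t)\le(1+o(1))\ln(t)/e$.

**Lower Bound.** The matching bound holds for every number of types.

**Proposition 3.** *For all $t\ge2$, $\gamma^*(0,t)\ge\ln(t)/e$.*

*Proof.* In the basic instance, let $c_i=e^{s_i}/t$, where the $s_i$ are independent and uniform on $[0,\ln t]$. The ratio of the distribution function of $c_i$ to its density is $s_ic_i$. By Theorem 1 and Fubini's theorem, $\mathbb E[P_i]\ge\mathbb E[s_ic_ix_i]$.

The allocation $(1/(tc_i))_i$ is feasible, so a guarantee of $\gamma$ implies $\prod_i(tc_ix_i)^{1/t}\ge1/\gamma$. By the AM–GM and Jensen inequalities,
$$1\ge\mathbb E\Big[\frac1t\sum_is_i\,tc_ix_i\Big]\ge\frac1\gamma\,\mathbb E\Big[\prod_is_i^{1/t}\Big]\ge\frac{\exp(\mathbb E[\ln s_1])}\gamma=\frac{\ln t}{e\gamma}.\qquad∎$$

## 6 Imperfect Complements

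Let $p=-q$ with $0<q<\infty$, so that $\sigma=1/(1+q)$ and $1-\sigma=q\sigma$. Put
$$\chi=\sigma^\sigma(1-\sigma)^{1-\sigma}=\max_{\omega\in[0,1]}\omega^\sigma(1-\omega)^{1-\sigma},$$
so that $C_p^q=\chi/(1-\sigma)^q$. We call $f_j(V)=l_j(V)^{-q}$ the *loss* of type $j$. Maximizing $v$ is the same as minimizing the total loss.

For $z\ge0$, let $d_j(z)$ be the least minimizer of $f_j(V)+zV$ over $0<V\le V_j(\mathbf 1)$. It is non-increasing in $z$. For $\nu>0$, let $G_j(\nu,\rho)$ be the minimum of $\nu f_j(V)+\rho V$ over the same range. As a function of $\nu$, it is continuous and increases strictly from $0$ to $\infty$. As a function of $\rho$, it is concave with supergradient $d_j(\rho/\nu)$. Hence
$$\int_0^\rho d_j(r/\nu)\,dr\le G_j(\nu,\rho). \tag{6}$$

**The Mechanism.** Fix $\epsilon\in(0,\frac12]$ and let $K=\epsilon^{-1/(1-\sigma)}$. Choose $\eta\in(0,\epsilon/2]$ with $K^\sigma(2\eta)^{1-\sigma}\le\epsilon$. Constants hidden in $O(1)$ depend only on $p$ and $\epsilon$.

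The mechanism trades loss against money at a rate $\mu$. At very low prices it uses the much larger rate $K\mu$, which adds little to the payments. The analysis rests on a dichotomy: each type either accounts for little of the mechanism's loss or for little of its payments. Splitting the optimal loss between these two classes produces the constant $\chi$.

> **TWO-THREATS**
> 1. For each $j$, let $W_j=S_j(\epsilon)$.
> 2. Let $\mu>0$ be the solution of
> $$\sum_j\Big(G_j\big(K\mu,\ 2\eta/W_j\big)+G_j\big(\mu,\ (1+\epsilon)^2/W_j\big)\Big)=1. \tag{7}$$
> 3. Define
> $$D_j(\rho;\mathbf c)=\begin{cases}d_j(\rho/(K\mu))&\text{if }\rho W_j\le\eta,\\ d_j(\rho/\mu)&\text{if }\eta<\rho W_j\le\epsilon(1+\epsilon),\\ 0&\text{otherwise.}\end{cases}$$
> 4. Return the allocation (3) with the payments (1).

**Lemma 10.** *TWO-THREATS is truthful and individually rational.*

*Proof.* Suppose that $i\in A_j$ raises their bid. Then $W_j$ does not increase, so by (7) neither does $\mu$. Multiplying $c_i$ by $\lambda\ge1$ divides $W_j$ by at most $\lambda$, so $\rho_iW_j$ does not decrease. (This is trivial if the original bid is $0$.) Hence $D_j(\rho_i;\mathbf c)$ does not increase, and the rule is monotone. ∎

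**Lemma 11.** *TWO-THREATS is budget feasible.*

*Proof.* Let $i\in A_j$ raise their unit bid to $\rho$. Denote the new parameters by $W_j'$ and $\mu'\le\mu$, and put $r=\rho W_j$. The allocation that attains $W_j$ now costs at most $\epsilon+\min\{r,1\}$. Scaling it down gives
$$\rho W_j'\ge\frac{\epsilon r}{\epsilon+\min\{r,1\}}.$$
Thus $\rho W_j'\le\eta$ implies $r\le2\eta$, and $\rho W_j'\le\epsilon(1+\epsilon)$ implies $r\le(1+\epsilon)^2$.

In Lemma 2 we can therefore take $\bar D(\rho)=d_j(\rho/(K\mu))$ up to $2\eta/W_j$, then $d_j(\rho/\mu)$ up to $(1+\epsilon)^2/W_j$, and $0$ beyond. By (6), type $j$ receives at most the $j$-th term of (7). ∎

**Lemma 12.** *As $t\to\infty$, TWO-THREATS has an approximation guarantee $\gamma$ with*
$$\gamma^q\le\Big(\frac{(1+\epsilon)^{1+3q}(\chi+\epsilon)}{(1-\sigma)^q}+o(1)\Big)\,t^{(1-\sigma)q}.$$

*Proof.* Let $L_j=f_j(V_j^*)$, $L=\sum_jL_j$, $M=q\mu L$ and $z_j=V_j^*/W_j$. Since $V_j^*\le S_j(b_j)$, we have $z_j\le\max\{1,b_j/\epsilon\}$. In particular $z_j\le1/\epsilon$ and $\sum_jz_j\le t+1/\epsilon$. We first bound the mechanism's loss in terms of $M$, and then bound $M$ using (7).

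*The loss.* Let $\delta=\epsilon^2/2$. The types with $l_j(Q_j)\ge\delta\,l_j(V_j^*)$ have total loss at most $\delta^{-q}L$. Consider any other type $j$. By concavity $Q_j<\delta V_j^*\le\epsilon W_j/2$. Let $i$ be its first agent with $x_i<1$. Applying (2) with $b=\epsilon$ and with $b=b_j$ gives
$$\rho_iW_j\le\frac\epsilon{1-\epsilon/2}\le\epsilon(1+\epsilon),\qquad\rho_iV_j^*\le\frac{b_j}{1-\delta}. \tag{8}$$
By the first bound, $Q_j\ge d:=d_j(\rho_i/\nu)$, where $\nu=K\mu$ if $\rho_iW_j\le\eta$ and $\nu=\mu$ otherwise. In the latter case we call type $j$ *expensive*.

Moving from $d$ towards $V_j^*$ does not decrease $\nu f_j(V)+\rho_iV$. As $l_j$ is concave, this implies
$$q\nu\,l_j(d)^{-q-1}\big(l_j(V_j^*)-l_j(d)\big)\le\rho_i(V_j^*-d).$$
Now use $l_j(d)<\delta\,l_j(V_j^*)$, the second bound in (8), and $(1-\delta)^{-2}\le1+\epsilon$. Raising the result to the power $1-\sigma$ gives
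$$f_j(Q_j)\le f_j(d)\le(1+\epsilon)\Big(\frac{b_j}{q\nu}\Big)^{1-\sigma}L_j^\sigma .$$
Let $\omega L$ be the sum of the $L_j$ over the expensive types. We apply Hölder's inequality separately to the types with $\nu=\mu$ and to those with $\nu=K\mu$. Since $\sum_jb_j\le1$ and $K^{-(1-\sigma)}=\epsilon$,
$$\Big(\frac{\mathtt{opt}}{v(\mathbf x)}\Big)^q=\frac1L\sum_jf_j(Q_j)\le\delta^{-q}+(1+\epsilon)(\omega^\sigma+\epsilon)\,M^{-\sigma q}. \tag{9}$$

*The rate.* For $\theta\in(0,1]$, concavity gives $G_j(\nu,\rho)\le\nu L_j\theta^{-q}+\theta\rho V_j^*$. Choosing $\theta=\min\{1,(q\nu L_j/(\rho V_j^*))^\sigma\}$ yields
$$G_j(\nu,\rho)\le\nu L_j+\frac{(q\nu L_j)^\sigma(\rho V_j^*)^{1-\sigma}}{1-\sigma}.$$
We substitute this into (7). Since $K^\sigma(2\eta)^{1-\sigma}+(1+\epsilon)^2\le(1+\epsilon)^3$,
$$1\le\frac{K+1}q\,M+\frac{(1+\epsilon)^3}{1-\sigma}\,M^\sigma\sum_j\Big(\frac{L_j}L\Big)^\sigma z_j^{1-\sigma}.$$
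By (8), an expensive type has $z_j<\rho_iV_j^*/\eta\le2b_j/\eta$. By Hölder's inequality, the expensive types thus contribute at most $(2/\eta)^{1-\sigma}$ to the last sum. The remaining types contribute at most $(1-\omega)^\sigma(t+1/\epsilon)^{1-\sigma}$. If $M\le1$, then $M\le M^\sigma$, and we conclude that
$$M^{-\sigma}\le\frac{(1+\epsilon)^3}{1-\sigma}(1-\omega)^\sigma\,t^{1-\sigma}+O(1).$$
This bound is trivial if $M>1$.

Finally, insert it into (9) and use $(\omega^\sigma+\epsilon)(1-\omega)^{1-\sigma}\le\chi+\epsilon$. The $O(1)$ terms contribute $o(t^{(1-\sigma)q})$, uniformly in $\omega\in[0,1]$ and hence uniformly over all instances. ∎

Letting $\epsilon\to0$ in Lemmas 10–12 gives the following.

**Theorem 5.** *For fixed $-\infty<p<0$, $\gamma^*(p,t)\le(C_p+o(1))\,t^{1-\sigma}$.*

**Lower Bound.** In the hard instances almost all agents have cost zero. They must nevertheless be paid, because each could claim to be one of the few costly agents.

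**Proposition 4.** *For fixed $-\infty<p<0$, $\gamma^*(p,t)\ge(C_p-o(1))\,t^{1-\sigma}$.*

*Proof.* Fix $\eta\in(0,1)$, and let $I=\int_\eta^1u^{-\sigma}du$ and $m=(t/q)^\sigma$. In the basic instance, draw the costs independently. Each has density $m/(tIu)$ on $[\eta,1]$ and equals $0$ with the remaining probability $F_0=1-o(1)$.

We first bound the optimal loss. The variable $Y=\sum_ic_i^{1-\sigma}$ has mean $m$ and is a sum of independent variables in $[0,1]$. Hence $\mathbb E[Y^k]\le m\,\mathbb E[(Y+1)^{k-1}]$, and by induction $\mathbb E[Y^k]\le(m+k)^k$ for all integers $k\ge1$. So $Y'=Y+\eta^{-\sigma}$ satisfies $\mathbb E[Y'^{\,1+q}]\le(1+o(1))m^{1+q}$. It is feasible to allocate $1$ to each agent of cost zero and $c_i^{-\sigma}/Y'$ to each other agent. Therefore
$$\mathbb E[\mathtt{opt}^{-q}]\le t+\mathbb E[Y'^{\,1+q}]\le(1+o(1))\,t\Big(1+\frac1q\Big)=\frac{(1+o(1))\,t}{1-\sigma}.$$

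Now consider a mechanism with guarantee $\gamma$, and let $X(u)=\frac1t\sum_i\mathbb E[x_i(u,\mathbf c_{-i})]$. By Theorem 1, the payments to the agents of cost zero already give $tF_0\int_\eta^1X(u)\,du\le1$. By Hölder's inequality,
$$I\le\Big(\int_\eta^1\frac{X(u)^{-q}}u\,du\Big)^\sigma\Big(\int_\eta^1X(u)\,du\Big)^{1-\sigma}.$$
Together with Jensen's inequality, this yields
$$\mathbb E[v(\mathbf x)^{-q}]\ge\frac mI\int_\eta^1\frac{X(u)^{-q}}u\,du\ge m\,(tF_0I)^q .$$
Since $v(\mathbf x)^{-q}\le\gamma^q\,\mathtt{opt}^{-q}$, we obtain
$$\gamma^q\ge(1-o(1))\,(1-\sigma)q^{-\sigma}I^q\,t^{q+\sigma-1}=(1-o(1))\,\chi I^q\,t^{(1-\sigma)q}.$$
The claim follows because $I\to1/(1-\sigma)$ as $\eta\to0$. ∎

## 7 Conclusion and Future Work

For $p$-means of concave type valuations, the elasticity of substitution decides whether the number of types matters. If the type values are added, a guarantee of 2 is possible for any number of types. The guarantee stays bounded for every fixed $p>0$ and becomes unbounded at the geometric mean. For each $p\le0$, our upper and lower bounds agree up to a factor $1+o(1)$.

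An additive gap remains for $0<p\le1$ in general, and for $p=-\infty$. Our asymptotics keep $p$ fixed, so they do not describe the transition in which $p$ tends to $0$ as $t$ grows. We have also not analyzed the complexity of computing the payments for $p<1$. Finally, it would be interesting to know whether a guarantee of $t+O(1)$ is possible for every non-negative, non-decreasing concave function of the $t$ quantities.

## A Computational Efficiency for $p=1$

Suppose first that the $l_j$ are explicitly given piecewise linear functions. Then so are the functions $g_k$ in the proof of Lemma 5. Their linear pieces form a fractional knapsack instance of polynomial size, and sorting these items yields both $\mathtt{opt}$ and the allocation of LEVEL$(\frac12)$.

To compute $P_i$, let the bid $u$ of agent $i$ vary. The position of $i$ within its type changes at most $n$ times. Between these changes, the item values are fixed and each item cost is constant or proportional to $u$. So the order of the items changes polynomially often. For a fixed order, the item at which the budget runs out moves monotonically with $u$, and so does the item at which the value $\mathtt{opt}/2$ is reached. This leaves polynomially many intervals, on each of which $x_i(u,\mathbf c_{-i})$ has the form $a_0+a_1u+a_2/u$. The integral (1) therefore has a closed form, involving logarithms, that can be found in polynomial time.

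For general $l_j$ given by value queries, fix $\epsilon\in(0,1)$. Replace $l_j$ by its linear interpolation at $0$ and at the points $V_j(\mathbf 1)(1+\epsilon)^{-k}$ for $0\le k\le\lceil\log_{1+\epsilon}(n/\epsilon)\rceil$. The interpolation is concave, independent of the bids and at most $l_j$. It is at least $l_j/(1+\epsilon)$ on $[\epsilon V_j(\mathbf 1)/n,\,V_j(\mathbf 1)]$. The allocation $(1-\epsilon)\mathbf x^*+(\epsilon/n)\mathbf 1$ is feasible and has all its quantities in these intervals. Running LEVEL$(\frac12)$ on the interpolated instance is thus truthful, individually rational and budget feasible, with guarantee $2(1+\epsilon)/(1-\epsilon)$, in time polynomial in the input size and $1/\epsilon$.
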